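# Sequential Monte Carlo without resampling: a sharp threshold for weight harmonization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential importance weights degenerate, and the standard remedy is to resample. We show that weight harmonization, introduced by Corenflos and Dau to diagnose Markov chain Monte Carlo, can take its place. Chains are coupled in small random groups, those that meet average their weights, and the weights never affect the simulation. For every Feynman–Kac model with positive weights and every coupling, we determine the number of chains needed to estimate the normalizing constant, up to a factor polynomial in the horizon, the group size and the inverse tolerance. For well-specified stationary hidden Markov models with finite information, its exponential growth rate is $(\mathcal I-\mathcal R)_+$, where $\mathcal I$ is the mutual information rate and $\mathcal R$ is the mean logarithm of the number of chains that share a weight. If the model densities are bounded above and below, the filter is accurate uniformly in time when $\mathcal I<\mathcal R$, and its weights degenerate for any number of chains when $\mathcal I>\mathcal R$. Under a second-moment condition, the method also has relative variance linear in time for well-conditioned signed or complex models, where that of resampling can be exponential.

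## 1. Introduction

### 1.1. Weight degeneracy and resampling

Sequential importance sampling simulates $M$ Markov chains and multiplies the weight of each by an increment at every step. The weights soon concentrate on a few chains (Kong et al., 1994). Chatterjee and Diaconis (2018) showed that $\log M$ must reach the log-likelihood ratio of a typical target trajectory, which usually grows linearly with the horizon $T$.

Resampling (Gordon et al., 1993) removes this cost. Under strong mixing, it gives filtering errors that are uniform in time (Del Moral and Guionnet, 2001) and unbiased normalizing constants with relative variance $O(T/M)$ (Cérou et al., 2011). However, it makes the simulation depend on the weights, and so on the data. It also cannot cancel weights of opposite signs.

Several alternatives exist. Resampling can be restricted to a sparse graph (Whiteley et al., 2016), for which there are sufficient conditions for stability (Sen, 2022) and examples of instability (Heine and Whiteley, 2017). Old increments can be discarded, at the price of a bias (Del Moral, 1998). If transition densities can be evaluated, a weight can be averaged over several possible ancestors (Broadie and Glasserman, 2004; Klaas et al., 2005; Lin et al., 2005). Dau and Chopin (2023) use couplings to find such ancestors inside a resampling algorithm.

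Corenflos and Dau (2025) observed that two coupled chains may average their weights when they meet, and Phan et al. (2026) extended this to larger groups. In both works the kernel preserves the target. The weights then receive no increments, and averaging only wears down their initial imbalance. We ask whether it can keep up when new imbalance arrives at every step.

### 1.2. Contributions

It can, up to a sharp limit: a meeting of $C$ chains offsets $\log C$ units of log-likelihood ratio. Section 2 describes the algorithm and Section 3 makes this statement precise.

- Theorem 3.1 gives matching upper and lower bounds on the number of chains needed to estimate the normalizing constant, up to polynomial factors. It assumes only positive, integrable weights.
- Theorem 3.2 computes the resulting exponent for stationary hidden Markov models with finite information, including non-compact ones.
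- Theorem 3.3 shows that the same threshold separates time-uniform stability from degeneracy, when the densities are bounded above and below.
- Theorem 3.4 gives relative variance $O(T/M)$ for signed and complex weights, under conditioning and second-moment assumptions.

To our knowledge, these are the first stability results for sequential importance sampling in which the weights interact only through meetings. Section 4 gives examples and Section 5 discusses limitations. Proofs are in the Supplement.

The threshold resembles the criterion of Kahane and Peyrière (1976) for random cascades and the covering lemma of Wyner (1975). Our proofs use size-biasing along a distinguished path (Lyons et al., 1995), and the link between free energy and overlap for directed polymers (Comets et al., 2003).

### 1.3. Notations and assumptions

All spaces are Polish. Subscripts denote time and superscripts denote chains. We fix a horizon $T\ge1$ and a group size $m\ge2$, and $M$ is always a multiple of $m$. We write $\operatorname{osc}\varphi=\sup_{x,y}|\varphi(x)-\varphi(y)|$.

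## 2. Weight harmonization for Feynman–Kac models

### 2.1. Sequential importance sampling

Let $X_0\sim\mu_0$ and $X_t\sim K_t(X_{t-1},\cdot)$. Write $\mathbb P$ for the law of this chain and $\mu_t$ for the law of $X_t$. Given increments $G_0=G_0(X_0)$ and $G_t=G_t(X_{t-1},X_t)$ with integrable products $G_0\cdots G_t$, set
$$\gamma_t(\varphi)=\mathbb E[G_0\cdots G_t\,\varphi(X_t)],\qquad Z=\gamma_T(1),\qquad \eta_T=\gamma_T/Z .$$
For $t\ge1$, $G_t$ may also depend on auxiliary variables drawn as part of the transition. This covers random weights, and steps made of several iterations of a sampler.

For the analysis, put $h_t(x)=\mathbb E[G_{t+1}\cdots G_T\mid X_t=x]$ and define the normalized increments
$$g_0=\frac{G_0\,h_0(X_0)}{Z},\qquad g_t=\frac{G_t\,h_t(X_t)}{h_{t-1}(X_{t-1})}.$$
Let $Q_t\varphi(x)=\mathbb E[g_t\varphi(X_t)\mid X_{t-1}=x]$ and $Q_{s,t}=Q_{s+1}\cdots Q_t$. Then $Q_t1=1$.

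For positive increments, $h_t$ is finite $\mu_t$-almost everywhere, and the target path law $\mathbb Q=g_0\cdots g_T\cdot\mathbb P$ is Markov with kernels $Q_t$. We write $\rho_t$ for the density, with respect to $\mu_t$, of the law of $X_t$ under $\mathbb Q$.

### 2.2. Equalizing weights within clusters

Let $\bar K_t(x^{1:m},\cdot)$ be any coupling of the $m$ transitions started from $x^1,\dots,x^m$.

**Algorithm 1.** Draw $X_0^1,\dots,X_0^M$ independently from $\mu_0$ and set $w_0^i=G_0(X_0^i)$. For $t=1,\dots,T$:

1. Split the labels into ordered groups of size $m$, using a fresh uniform permutation.
2. Move each group with $\bar K_t$, independently of the others. Let $G_t^i$ be the increment of chain $i$.
3. The *cluster* of $i$ consists of the members of its group now located at $X_t^i$. Let $C_t^i\ge 1$ be its size, and set
$$w_t^i=\frac1{C_t^i}\sum_{j\text{ in the cluster of }i}w_{t-1}^jG_t^j .$$

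We write $\hat\gamma_t=M^{-1}\sum_iw_t^i\delta_{X_t^i}$, $\hat Z=\hat\gamma_T(1)$ and $W_t^i=w_t^i/\sum_jw_t^j$.

For $m=2$ and $G_t=1$, $t\ge1$, step 3 is the update of Corenflos and Dau. They keep a pair together until it meets, whereas we regroup at every step.

### 2.3. Interpretation and usage

**Proposition 2.1 (Unbiasedness).** *Each chain has law $\mathbb P$, and $\mathbb E\,\hat\gamma_t(\varphi)=\gamma_t(\varphi)$ for bounded $\varphi$. Moreover, $\mathbb E[w_t^i\mid X_t^i]=(\mathrm d\gamma_t/\mathrm d\mu_t)(X_t^i)$.*

Steps 1 and 2 do not use the weights. In a filtering problem, the chains can therefore be simulated from the prior before any data are seen. Each dataset then needs only one pass of step 3, which involves no transition density.

The gain comes from splicing. A trajectory can switch between chains whenever they meet, so the $M$ chains contain exponentially many trajectories. Step 3 sums over all of them.

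## 3. Theoretical results

### 3.1. The number of chains required

Consider a single chain with *fresh companions*. At step $t$ it takes a uniformly random place in a group whose other members are new independent draws from $\mu_{t-1}$. The group moves with $\bar K_t$, and $C_t$ is the size of the chain's cluster.

Call the resulting law $\mathbb P^\circ$, and let $\mathbb Q^\circ=g_0\cdots g_T\cdot\mathbb P^\circ$. Neither law depends on $M$. The log-likelihood ratio of $\mathbb Q$ to $\mathbb P$ on the window $[s,t]$ is
$$\ell_{s,t}=\log\rho_s(X_s)+\sum_{u=s+1}^t\log g_u .$$
Define
$$\Lambda=\max_{0\le s\le t\le T}\Big\{\ell_{s,t}-\sum_{u=s+1}^t\log C_u\Big\}.$$

**Theorem 3.1 (Sample size).** *Let the increments be positive and the couplings arbitrary. Let $\varepsilon\in(0,1)$, $\Delta=3\log\{6m(T+1)/\varepsilon\}$ and $M\ge e^\Delta$. Then*
$$\mathbb Q^\circ(\Lambda>\log M+\Delta)-\varepsilon\ \le\ \tfrac12\,\mathbb E\big|\hat Z/Z-1\big|\ \le\ \mathbb Q^\circ(\Lambda>\log M-\Delta)+\varepsilon .$$
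*The upper bound also holds for $\frac12\mathbb E|\hat\gamma_T(\varphi)/Z-\eta_T(\varphi)|$, for every $\varphi$ with values in $[0,1]$.*

Thus the error, as a function of $\log M$, follows the tail of $\Lambda$. Without meetings, $\Lambda$ is within $O(\log T)$ of $\ell_{0,T}$ with high probability, which is the criterion of Chatterjee and Diaconis. If instead $C_u\ge g_u$ for all $u$, then $\Lambda=\max_s\log\rho_s(X_s)$ and only single-time marginals matter.

### 3.2. Information rate against meeting rate

Let $(X_t)$ be a stationary Markov chain with kernel $K$ and marginal $\mu$. Let the observations $Y_t$ be conditionally independent, with positive density $f(\cdot\mid X_t)$. We write $p$ for densities of the observations.

We run Algorithm 1 with $\mu_0=\mu$, $K_t=K$, a fixed coupling $\bar K$, and $G_t=f(Y_t\mid X_t)$. Then $Z=p(Y_{0:T})$ and $\eta_T$ is the filter. In this subsection and the next, the data come from the model, independently of the simulated chains, and expectations include the data.

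**Assumption 1.** The signal is ergodic, and the mutual information between $X_1$ and $(X_0,Y_1,X_2)$ is finite.

This holds, for instance, for nondegenerate stationary linear Gaussian models. Define
$$\mathcal I=\lim_{n\to\infty}\tfrac1n I(X_{1:n};Y_{1:n}),\qquad \mathcal R=\mathbb E^\circ\log C_1 .$$
For pairs, $\mathcal R$ is $\log2$ times the probability that two independent draws from $\mu$ meet in one step.

**Theorem 3.2 (Threshold).** *Under Assumption 1, let $T\to\infty$ with $T^{-1}\log M\to r>0$. Then*
$$\tfrac12\,\mathbb E\big|\hat Z/Z-1\big|\longrightarrow\begin{cases}0&\text{if }r>\mathcal I-\mathcal R,\\ 1&\text{if }r<\mathcal I-\mathcal R.\end{cases}$$

*Remark.* Under Assumption 1, some finite group size always achieves $\mathcal R>\mathcal I$. Since $K(x,\cdot)\ll\mu$ for almost every $x$, there is a pairwise coupling with positive meeting probability. Move one leader, and draw the other $m-1$ chains independently from this coupling, conditionally on the leader's move. Each joins the leader with some conditional probability $q$, and $\mathbb Eq>0$. Hence
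$$\mathcal R\ge(1-1/m)\,\mathbb E\big[q\log\{2+\mathrm{Bin}(m-2,q)\}\big]\longrightarrow\infty\quad\text{as }m\to\infty.$$

### 3.3. Time-uniform stability

Under the usual strong mixing condition, the threshold also governs the algorithm when $M$ is fixed and $T$ grows.

**Assumption 2.** We have $K(x,\mathrm dx')=k(x,x')\mu(\mathrm dx')$, and $f$ is a density with respect to a probability measure. Both $k$ and $f$ take values in $[B^{-1},B]$.

For the stationary signal with its observations and fresh companions, put
$$\Sigma_n=\sum_{u=1}^n\log\frac{f(Y_u\mid X_u)}{C_u}-\log p(Y_{1:n}).$$

**Theorem 3.3 (Stability and degeneracy).** *Let Assumption 2 hold, with any coupling $\bar K$.*

*(i) If $\mathcal I<\mathcal R$, then $\mathbb E\,e^{\kappa\Sigma_n}\to0$ for some $\kappa\in(0,1]$. For any such $\kappa$ there is $c<\infty$ such that, for all $T$, $M$ and $|\varphi|\le1$,*
$$\mathbb E\sum_i(W_T^i)^{1+\kappa}\le\frac{c}{M^{\kappa}},\qquad \mathbb E\Big|\sum_iW_T^i\varphi(X_T^i)-\eta_T(\varphi)\Big|\le\frac{c}{M^{\kappa/(1+\kappa)}},$$
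$$\mathbb E\big|\hat Z/Z-1\big|\le c\,(T/M^\kappa)^{1/(1+\kappa)} .$$

*(ii) If $\mathcal I>\mathcal R$, there is $c>0$ such that, for every $M$,*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\max_iW_t^i\ge c .$$

When $\kappa=1$ is allowed, the errors in (i) are of order $M^{-1/2}$ and $(T/M)^{1/2}$. These are the rates of the bootstrap particle filter, obtained here from chains that never see the data.

### 3.4. Signed and complex weights

We return to the general model and allow complex increments. Cancelling signed walkers is an old idea in physics (Arnow et al., 1982; Liu et al., 1994). Step 3 performs such cancellations without bias, and the next result shows when they suffice.

**Assumption 3.** $Z$ and the functions $h_t$ are finite and do not vanish. There are constants $a,b\ge1$ and $\vartheta<1$ such that:

1. $|Q_{s,t}\varphi|\le a$ whenever $|\varphi|\le1$ and $s\le t$;
2. $\mathbb E|g_0|^2\le b$, and $\mathbb E[|g_t|^2\mid X_{t-1}=x]\le b$ for all $x$ and $t$;
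3. $\mathbb E[|g_t^i|^2/C_t^i]\le\vartheta$ under $\bar K_t(x^{1:m},\cdot)$, for all $x^{1:m}$, $i$ and $t$.

Condition 1 says that the exact recursion is well conditioned. It holds with $a=1$ for positive weights. It allows $\mathbb E|g_0\cdots g_T|$ to grow exponentially, which is the sign problem.

**Theorem 3.4 (Linear variance).** *Under Assumption 3, if $M\ge6m^4a^2bT/(1-\vartheta)$ and $|\varphi|\le1$, then*
$$\mathbb E\big|\hat\gamma_T(\varphi)/Z-\eta_T(\varphi)\big|^2\le\frac{4m^2a^4b^2}{1-\vartheta}\,\frac{T+1}{M}.$$

If $K_t(x,\cdot)$ does not depend on $x$, a whole group can share one draw. Condition 3 then follows from condition 2 as soon as $m>b$. For state-dependent kernels we have the following criterion.

**Proposition 3.5.** *Let $m=2$, and suppose that two chains meet in one step with probability at least $p>0$ from any two states. Suppose that $G_0>0$, $\mathbb EG_0^2<\infty$, and $\mathbb E[|G_t-1|^2\mid X_{t-1}=x]\le(p/32)^4$ for all $x$ and $t\ge1$. Then Assumption 3 holds for every $T$, with $a=2$, $b=2\,\mathbb EG_0^2/(\mathbb EG_0)^2$ and $\vartheta=(1-p/8)^2$.*

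## 4. Illustrations

### 4.1. A Gaussian autoregression

Let $K(x,\cdot)=\mathcal N(\phi x,1-\phi^2)$ with $0<\phi<1$, and $f(\cdot\mid x)=\mathcal N(x,\sigma^2)$. Use pairs with a maximal coupling. Two independent stationary states meet with probability
$$p=\frac2\pi\arctan\frac{\sqrt{2(1-\phi^2)}}{\phi},$$
so $\mathcal R=p\log2$. The Kalman filter gives $\mathcal I=\frac12\log(1+P/\sigma^2)$, where $P>0$ solves $P=\phi^2P\sigma^2/(P+\sigma^2)+1-\phi^2$. By Theorem 3.2, subexponentially many chains suffice exactly when
$$\sigma^2\ge\frac{1-\phi^2}{(4^p-1)(1-\phi^24^{-p})}.$$
For $\phi=0.9$ the critical value is about $0.52$. At $\sigma^2=1$, independent simulation needs about $e^{0.18T}$ chains, while pairwise harmonization needs $e^{o(T)}$.

### 4.2. Random signs

Let $G_0=1$, and let the later increments be signs with mean $\lambda\in(0,1)$, independent of each other and of the moves. Then $Z=\lambda^T$.

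Consider the particle filter that resamples according to $|G_t|$ and carries signs along ancestral lines. It estimates $Z$ by an average of $M$ signs whose pairwise products have nonnegative means. Its relative variance is therefore at least $\lambda^{-2T}/M-1$.

For pairs meeting with probability at least $p$, Assumption 3 holds whenever $\lambda^2>1-p/2$. Algorithm 1 then needs only $O(T)$ chains.

### 4.3. Unadjusted samplers

Let $\pi=\gamma/Z$ have a positive density. Let $K$ have a positive density $k$ without preserving $\pi$, as for unadjusted Langevin dynamics. Following Del Moral et al. (2006), take
$$G_0=\frac{\gamma}{\mu_0},\qquad G_t(x,x')=\frac{\gamma(x')k(x',x)}{\gamma(x)k(x,x')},$$
where $\mu_0$ has a positive density. Then $\gamma_t=\gamma$ for all $t$. For convex $F$ with $F(1)=0$, Proposition 2.1 and Jensen's inequality give $\mathbb E\,F(w_t^i/Z)\ge D_F(\pi\|\mu_t)$.

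The divergence bound of Corenflos and Dau thus extends to biased samplers. Theorem 3.1 says how many chains are needed for $\hat Z$ to approximate the unknown $Z$.

## 5. Discussion

### 5.1. Summary

Importance weights can be kept stable without selection. In the hidden Markov models above, what matters is whether meetings dissipate information faster than the data supply it. Because the update is linear, it also applies to signed weights.

### 5.2. Limitations

The chains do not adapt to the target. Since $\Lambda\ge\max_s\log\rho_s(X_s)$, their single-time marginals must cover those of $\mathbb Q$, so the method does not remove the curse of dimension.

Theorem 3.3 needs bounded densities and leaves the case $\mathcal I=\mathcal R$ open. Assumption 3 is sufficient, and we do not claim that it is necessary. Finally, our proofs rely on fresh random groups and do not cover the rule that keeps pairs together until they meet.

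## References

- Arnow, D. M., Kalos, M. H., Lee, M. A. and Schmidt, K. E. (1982). Green's function Monte Carlo for few fermion problems. *J. Chem. Phys.* 77.
- von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
- Barron, A. R. (1985). The strong ergodic theorem for densities: generalized Shannon–McMillan–Breiman theorem. *Ann. Probab.* 13.
- Broadie, M. and Glasserman, P. (2004). A stochastic mesh method for pricing high-dimensional American options. *J. Comput. Finance* 7.
- Cérou, F., Del Moral, P. and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* 47.
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.
- Comets, F., Shiga, T. and Yoshida, N. (2003). Directed polymers in a random environment: path localization and strong disorder. *Bernoulli* 9.
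- Corenflos, A. and Dau, H.-D. (2025). General coupling-based $f$-divergence diagnostics for Markov chain Monte Carlo. arXiv:2510.07559.
- Dau, H.-D. and Chopin, N. (2023). On backward smoothing algorithms. *Ann. Statist.* 51.
- Del Moral, P. (1998). A uniform convergence theorem for the numerical solving of the nonlinear filtering problem. *J. Appl. Probab.* 35.
- Del Moral, P., Doucet, A. and Jasra, A. (2006). Sequential Monte Carlo samplers. *J. R. Statist. Soc. B* 68.
- Del Moral, P. and Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* 37.
- Gordon, N. J., Salmond, D. J. and Smith, A. F. M. (1993). Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proc. F* 140.
- Heine, K. and Whiteley, N. (2017). Fluctuations, stability and instability of a distributed particle filter with local exchange. *Stochastic Process. Appl.* 127.
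- Kahane, J.-P. and Peyrière, J. (1976). Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.* 22.
- Klaas, M., de Freitas, N. and Doucet, A. (2005). Toward practical $N^2$ Monte Carlo: the marginal particle filter. *Proc. UAI*.
- Kong, A., Liu, J. S. and Wong, W. H. (1994). Sequential imputations and Bayesian missing data problems. *J. Amer. Statist. Assoc.* 89.
- Lin, M. T., Zhang, J. L., Cheng, Q. and Chen, R. (2005). Independent particle filters. *J. Amer. Statist. Assoc.* 100.
- Liu, Z., Zhang, S. and Kalos, M. H. (1994). Model fermion Monte Carlo method with antithetical pairs. *Phys. Rev. E* 50.
- Lyons, R., Pemantle, R. and Peres, Y. (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.* 23.
- Phan, B., Flamich, G., Khisti, A. and Asoodeh, S. (2026). Multi-marginal couplings for Metropolis–Hastings. arXiv:2605.12807.
- Sen, D. (2022). Particle filter efficiency under limited communication. *Biometrika* 109.
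- Whiteley, N., Lee, A. and Heine, K. (2016). On the role of interaction in sequential Monte Carlo algorithms. *Bernoulli* 22.
- Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

# Supplementary Material

**Notations.** Let $\mathcal F_t$ be generated by the chains, increments and groups up to time $t$. Averaging within a cluster does not change the weighted empirical measure:
$$\sum_iw_t^i\delta_{X_t^i}=\sum_iw_{t-1}^iG_t^i\delta_{X_t^i}.\tag{1}$$
Put $v_t^i=w_t^ih_t(X_t^i)/(MZ)$ and $V_t=\sum_iv_t^i$. Members of a cluster share their position, so $v$ follows step 3 with increments $g$. By (1), $V_t$ is a martingale of mean one, and $V_T=\hat Z/Z$.

## A. The tagged trajectory and proof of Proposition 2.1

Let $J_0$ be a uniform label. Given everything else, let $J_t$ be uniform on the cluster of $J_{t-1}$ at step $t$. This *tag* has position $\xi_t=X_t^{J_t}$. Its increment and cluster size at step $t$ are those of chain $J_{t-1}$, and we write them without superscripts. The *record* of a chain, or of the tag, is its sequence of positions, increments and cluster sizes.

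Let $L_t=g_0\cdots g_t$ along the tag. Induction on step 3 gives
$$v_t^i=\mathbb E[L_t\mathbf 1\{J_t=i\}\mid\mathcal F_t].\tag{2}$$
For positive increments, $L_t$ is a positive martingale. We let $\hat{\mathbb Q}$ be the law of the whole system and the tag, tilted by $L_T$.

**Lemma A.1.** *Given the past and $J_s=i$, the future record of the tag has the same law as that of chain $i$.*

*Proof.* Consider a distinguished position together with the multiset of all positions. Because the groups are uniform, the law of the next such pair, increment and cluster size depends only on the current pair. The tag only switches between labels at the same position, which does not change this pair. ∎

**Lemma A.2.** *Start the chains at time $s$ from independent positions, and fix a label $i$ and $n\ge1$. There is an event $\mathcal E$, determined by the unordered partitions at steps $s+1,\dots,s+n$, with probability at least $1-m^3n^3/M$ and the following property. Given these partitions, on $\mathcal E$, the companions of $i$ at each step are independent of each other and of its past record. Each has the law of an ordinary chain started at time $s$.*

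*Proof.* Let $A_u$ be the set of labels grouped with $i$ at some step in $(u,s+n]$. Let $\mathcal E$ be the event that, for every $u\in(s,s+n]$, the labels in $A_u\cup\{i\}$ lie in distinct groups at step $u$.

This set has at most $mn$ elements and is independent of the partition at step $u$. Two given labels share a group with probability at most $m/M$. A union bound gives the stated probability.

Fix partitions in $\mathcal E$. We claim that, after step $u$, the positions indexed by $A_u$ are independent, have their ordinary laws, and are independent of the record of $i$. This holds at $u=s$. At step $u+1$, the companions of $i$ are the labels in $A_u\setminus A_{u+1}$. The labels in $A_{u+1}$ lie in other groups, one in each. Given the past, they therefore move by $K_{u+1}$, independently of each other and of the group of $i$. This proves the claim. ∎

Given the partitions, a fixed chain has law $\mathbb P$. Tilting by its likelihood ratio therefore leaves the probability of $\mathcal E$ unchanged. The orders within groups are uniform and independent of the partitions. For positive increments, the two lemmas thus give
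$$|\hat{\mathbb Q}(A)-\mathbb Q^\circ(A)|\le m^3T^3/M\quad\text{for every event }A\text{ of the record.}\tag{3}$$

*Proof of Proposition 2.1.* Given $\mathcal F_{t-1}$ and the groups, each chain moves by $K_t$, so it has law $\mathbb P$. Equation (1) and induction give $\mathbb E\hat\gamma_t=\gamma_t$. The labels are exchangeable, so $\mathbb E[w_t^i\varphi(X_t^i)]=\gamma_t(\varphi)$ for each $i$. This is the last claim. ∎

## B. Proof of Theorem 3.1 (Sample size)

Write $n=T+1$ and $R_{s,t}=e^{\ell_{s,t}}/(C_{s+1}\cdots C_t)$ along the tag, so that $e^\Lambda=\max_{s\le t}R_{s,t}$. Since $M\ge e^\Delta$, the error in (3) is at most $\varepsilon/4$.

**Step 1: lower bound.** Let $\lambda=4n/\varepsilon$. By (2), and because $X_s^i\sim\mu_s$,
$$\hat{\mathbb Q}\Big(v_s^{J_s}<\frac{\rho_s(\xi_s)}{\lambda M}\Big)=\sum_i\mathbb E\Big[v_s^i;\ v_s^i<\frac{\rho_s(X_s^i)}{\lambda M}\Big]\le\frac1\lambda .$$
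Also $v_t^{J_t}\ge v_{t-1}^{J_{t-1}}g_t/C_t$. Hence $\max_tV_t\ge e^\Lambda/(\lambda M)$ outside an event of $\hat{\mathbb Q}$-probability at most $\varepsilon/4$. The maximal inequality for $V$ now gives
$$\begin{aligned}\mathbb E\min(V_T,1)&\le\Pr\big(\max_tV_t\ge4/\varepsilon\big)+\hat{\mathbb Q}\big(\max_tV_t<4/\varepsilon\big)\\&\le\varepsilon/2+\hat{\mathbb Q}\big(e^\Lambda<16nM/\varepsilon^2\big).\end{aligned}$$
We have $\frac12\mathbb E|V_T-1|=1-\mathbb E\min(V_T,1)$ and $16n/\varepsilon^2\le e^\Delta$. With (3), this proves the lower bound.

**Step 2: truncation.** Let $\delta=\varepsilon^2/(16n)$. Define weights $z_t^i\le v_t^i$ by the same recursion as $v$, with one change: if the total $\sum_jz_{t-1}^jg_t^j$ of a group exceeds $\delta$, all its weights are set to zero. At time $0$, set $z_0^i=v_0^i\mathbf 1\{v_0^i\le\delta\}$.

Let $\zeta$ be the first time this truncation hits the tag. As in (2),
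$$z_t^i=\mathbb E[L_t\mathbf 1\{J_t=i,\ \zeta>t\}\mid\mathcal F_t].\tag{4}$$

For $0\le\varphi\le1$, let $F_t(\varphi)=\sum_iz_t^iQ_{t,T}\varphi(X_t^i)$, and set $F_{-1}(\varphi)=\eta_T(\varphi)$. This is a supermartingale in the filtration that reveals each grouping one step early. Write its Doob decomposition as
$$F_t(\varphi)=\eta_T(\varphi)+N_t(\varphi)-D_t(\varphi).$$
The compensator collects the conditional means of the removed terms, so $0\le D_t(\varphi)\le D_t(1)$.

Groups contribute conditionally independent terms in $[0,\delta]$, whose sum has mean at most one. Thus $\mathbb EN_T(\varphi)^2\le n\delta=\varepsilon^2/16$.

Let $\sigma$ be the first time that $F_t(1)>2$. Kolmogorov's inequality gives $\Pr(\sigma\le T)\le\varepsilon^2/16$. By (4),
$$\mathbb ED_{T\wedge\sigma}(1)=1-\mathbb EF_{T\wedge\sigma}(1)=\hat{\mathbb Q}(\zeta\le T\wedge\sigma).$$
The estimator $\hat\gamma_T(\varphi)/Z$ is unbiased and at least $F_T(\varphi)$. Therefore
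$$\tfrac12\mathbb E\Big|\frac{\hat\gamma_T(\varphi)}Z-\eta_T(\varphi)\Big|=\mathbb E\Big(\eta_T(\varphi)-\frac{\hat\gamma_T(\varphi)}Z\Big)_+\le\frac{\varepsilon^2}{16}+\frac\varepsilon4+\hat{\mathbb Q}(\zeta\le T\wedge\sigma).\tag{5}$$

**Step 3: the companions' weights.** Let $U_t=\sum_jz_{t-1}^jg_t^j$, summed over the $m-1$ companions of the tag at step $t$. On $\{t\le\sigma\}$, its conditional mean given the past is at most $2m/M$.

Now take $\lambda=8mn/\varepsilon$, and let $E_t=\{t\le\sigma,\ MU_t>\lambda\rho_{t-1}(\xi_{t-1})g_t\}$. Then
$$\hat{\mathbb Q}(E_t)=\mathbb E[L_{t-1}g_t;E_t]\le\mathbb E\Big[\frac{L_{t-1}MU_t}{\lambda\rho_{t-1}(\xi_{t-1})};\ t\le\sigma\Big]\le\frac{2m}\lambda,$$
because $\mathbb E[L_{t-1}/\rho_{t-1}(\xi_{t-1})]=1$. The union of the $E_t$ has $\hat{\mathbb Q}$-probability at most $\varepsilon/4$.

**Step 4: conclusion.** Work outside this union, and let $S_t$ be the total of the tag's group before truncation. For $1\le t\le T\wedge\sigma$,
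$$S_t\le\big\{z_{t-1}^{J_{t-1}}+\lambda\rho_{t-1}(\xi_{t-1})/M\big\}g_t,\qquad z_t^{J_t}\le S_t/C_t .$$
Since $Mv_0^{J_0}=R_{0,0}$, induction yields
$$MS_t/C_t\le R_{0,t}+\lambda\sum_{s<t}R_{s,t}\le\lambda ne^\Lambda .$$
So $\zeta\le T\wedge\sigma$ requires $m\lambda ne^\Lambda>\delta M$, which implies $\Lambda>\log M-\Delta$. Combining this with (3) and (5) proves the upper bound. ∎

## C. Proof of Theorem 3.2 (Threshold)

Apply Theorem 3.1 to each dataset and average. The averaged law $\mathbb Q^\circ$ is that of the stationary signal with its own observations and fresh companions. Since $\Delta=O(\log T)$ for fixed $\varepsilon$, it suffices to show that $\Lambda/T\to(\mathcal I-\mathcal R)_+$ in probability.

Take the law of $Y_0$ as the reference measure for $f$. This does not change $\hat Z/Z$. Then $\log f(Y_0\mid X_0)$ is integrable, and $0\le\mathbb E\log p(Y_{0:n})\le(n+1)I(X_0;Y_0)$.

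The process $(X,Y,C)$ is ergodic, being a factor of $X$ and an independent i.i.d. sequence. We use the theorem of Barron (1985): for a stationary ergodic process with finite relative entropy rate with respect to a product measure, $n^{-1}\log p(Y_{0:n})$ converges almost surely to that rate. With Birkhoff's theorem, it shows that
$$A_n=\sum_{u=0}^n\log f(Y_u\mid X_u)-\log p(Y_{0:n})-\sum_{u=1}^n\log C_u$$
satisfies $A_n/n\to\mathcal I-\mathcal R$. Hence $T^{-1}\max_{s\le t\le T}(A_t-A_s)\to(\mathcal I-\mathcal R)_+$ almost surely.

Write $\imath(\cdot\,;\cdot)$ for the log-density of a joint law with respect to the product of its marginals. Then $\ell_{s,t}=\imath(X_{s:t};Y_{0:T})$, and the Markov property gives
$$\ell_{s,t}-\sum_{u=s+1}^t\log C_u=A_t-A_s+\imath(X_s;Y_{0:s})+\imath(X_t;Y_{0:T})-\imath(X_t;Y_{0:t}).$$

It remains to bound the last three terms. Extend the process to negative times, and put $\jmath_t=\imath(X_t;X_{t-1},Y_t,X_{t+1})$. The data are independent of $X_t$ given $(X_{t-1},Y_t,X_{t+1})$. For $\imath=\imath(X_t;Y_{0:t})$ or $\imath(X_t;Y_{0:T})$, it follows that $\mathbb Ee^{\imath-\jmath_t}\le1$. Also $\mathbb Ee^{-\imath}\le1$.

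By Markov's inequality and a union bound, with probability tending to one all these terms lie in $[-2\log T,\ \max_{t\le T}\jmath_t+2\log T]$. The $\jmath_t$ are identically distributed, and integrable by Assumption 1, so their maximum is $o(T)$ in probability. ∎

## D. Proof of Theorem 3.3 (Stability and degeneracy)

Constants written $c$ may change from line to line. They do not depend on $M$ or on time. In this section we normalize differently:
$$g_t^i=\frac{f(Y_t\mid X_t^i)}{p(Y_t\mid Y_{0:t-1})}\in[B^{-2},B^2],\qquad v_t^i=\frac{w_t^i}{M\,p(Y_{0:t})}.$$
We also include $Y_{0:t}$ in $\mathcal F_t$. Then (2) still holds, $V_t$ is a martingale of mean one, and $V_T=\hat Z/Z$. Under $\hat{\mathbb Q}$, the chains and the tag keep their law, and $Y_t$ is drawn from $f(\cdot\mid\xi_t)$.

Assumption 2 gives
$$B^{-1}\le p(y_{s+1:t}\mid X_s=x)/p(y_{s+1:t})\le B.\tag{6}$$
The same bounds hold with the conditioning on $X_s$ replaced by conditioning on $Y_{0:s}$.

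**Lemma D.1.** *If $\mathcal I\ne\mathcal R$, then $\mathbb Ee^{\alpha\Sigma_n}\to0$ for all sufficiently small $\alpha\neq0$ with the sign of $\mathcal R-\mathcal I$.*

*Proof.* Changing one triple $(X_u,Y_u,C_u)$ changes $\Sigma_n$ by at most $d=4\log B+\log m$. The law of the next triple depends only on $X_u$. Two copies of the signal can be made to meet with probability at least $1/B$ at each step. Two continuations can therefore be coupled to differ in at most $B$ triples on average.

The Doob martingale of $\Sigma_n$ thus has increments bounded by $d(1+B)$. Hoeffding's lemma gives
$$\log\mathbb Ee^{\alpha\Sigma_n}\le\alpha n(\mathcal I-\mathcal R)+o(n)+n\alpha^2d^2(1+B)^2/2.\qquad∎$$

**Lemma D.2.** *Let $|\alpha|\le1$ and $\mathbb Ee^{\alpha\Sigma_n}\to0$. There are $n$ and $M_0$ such that, for $M\ge M_0$ and all $s$,*
$$\hat{\mathbb E}\Big[\prod_{u=s+1}^{s+n}(g_u/C_u)^\alpha\ \Big|\ \mathcal F_s,J_{0:s}\Big]\le\frac12 .$$

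*Proof.* Apply Lemmas A.1 and A.2 from the configuration at time $s$. On $\mathcal E$, the position $\xi_{s+1}$ and the companions at steps $s+2,\dots,s+n$ are independent draws.

After $u\ge1$ steps from any point, a chain has density at most $1+B(1-B^{-1})^{u-1}$ with respect to $\mu$. The product of these bounds over $u$ converges. Hence, on $\mathcal E$, the law of the record and data at steps $s+2,\dots,s+n$ is at most a constant times the stationary law with fresh companions. This constant does not depend on $n$.

By (6), $\prod g_u/C_u$ is within a factor $mB^3$ of $e^{\Sigma_{n-1}}$ evaluated on these steps. The expectation is therefore at most
$$c\,\mathbb Ee^{\alpha\Sigma_{n-1}}+(mB^2)^nm^3n^3/M .$$
Choose $n$ large, and then $M_0$. ∎

**A martingale given the data.** For a horizon $t$ and $u\le t$, put
$$H_u(x)=\frac{p(Y_{u+1:t}\mid X_u=x)}{p(Y_{u+1:t}\mid Y_{0:u})}\in[B^{-2},B^2],\qquad N_u=\sum_iv_u^iH_u(X_u^i).$$
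Given all the data, $N_u$ is a martingale of mean one, and $N_t=V_t$. Its conditional mean does not depend on the grouping, and groups move independently. So
$$\operatorname{Var}(N_u\mid\mathcal F_{u-1},Y_{0:t})\le mB^8\sum_i(v_{u-1}^i)^2.\tag{7}$$

### Proof of part (i)

Lemma D.1 gives the existence of $\kappa$. Put $q=1+\kappa$, $D_t=\sum_i(v_t^i)^q$ and $S_t=D_t/V_t^q=\sum_i(W_t^i)^q$. We may assume that $M$ is large, since the bounds are otherwise trivial.

**Step 1: contraction.** Take $n$ from Lemma D.2 with $\alpha=\kappa$. By (2),
$$\mathbb E[D_{s+n}\mid\mathcal F_s]=\sum_iv_s^i\,\hat{\mathbb E}\big[(v_{s+n}^{J_{s+n}})^\kappa\mid\mathcal F_s,J_s=i\big].$$
The tag's weight is $v_s^i\prod g_u/C_u$ plus the contributions of its companions. The companions are uniform and $g\le B^2$, so these contributions have mean at most $cV_s/M$. Since $x^\kappa$ is subadditive and concave,
$$\mathbb E[D_{s+n}\mid\mathcal F_s]\le\tfrac12D_s+cV_s^qM^{-\kappa}.\tag{8}$$

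We also have $D_{t+1}\le B^{2q}D_t$ and $V_{t+1}\le B^2V_t$. With $\theta=2^{-1/n}$, it follows that for every $j$,
$$\mathbb E[D_{s+j}\mid\mathcal F_s]\le c_1\theta^jD_s+c(j)V_s^qM^{-\kappa}.\tag{9}$$
Only constants written $c(j)$ depend on $j$.

Martingale differences satisfy $\mathbb E|\sum_u d_u|^q\le2\sum_u\mathbb E|d_u|^q$ for $1\le q\le2$ (von Bahr and Esseen, 1965). Since $\{\sum_i(v^i)^2\}^{q/2}\le\sum_i(v^i)^q$, equation (7) gives
$$\mathbb E[|V_t-N_s|^q\mid\mathcal F_s]\le c\sum_{u=s}^{t-1}\mathbb E[D_u\mid\mathcal F_s].\tag{10}$$

**Step 2: normalized weights.** Condition on $\mathcal F_s$ and rescale so that $V_s=1$. Then $N_s\in[B^{-2},B^2]$. Let $\delta=B^{-2}/2$. By (9), (10) and Markov's inequality, there is $c_2\ge1$ with
$$\Pr(V_{s+j}<\delta)\le c_2S_s+c(j)M^{-\kappa}.$$

The same estimates bound $\mathbb EV_{s+j}^q$ by a constant independent of $j$, once $M$ is large in terms of $j$. Since $\mathbb EV_{s+j}=1$, Hölder's inequality then gives $\Pr(V_{s+j}\ge\delta)\ge c_3$, with $c_3\in(0,1/2]$ independent of $j$.

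Let $s_*=1/(2c_2)$ and $\Phi(x)=\min(x,s_*)$. Use the first probability bound if $S_s\le s_*$, and the second otherwise. In both cases,
$$s_*\Pr(V_{s+j}<\delta)\le(1-c_3)\Phi(S_s)+c(j)M^{-\kappa}.$$

Now $\Phi(S_{s+j})\le s_*\mathbf 1\{V_{s+j}<\delta\}+\delta^{-q}D_{s+j}$, and $S_s\le\Phi(S_s)/s_*$. Fix $j$ with $\delta^{-q}c_1\theta^j\le c_3s_*/2$. By (9),
$$\mathbb E[\Phi(S_{s+j})\mid\mathcal F_s]\le(1-c_3/2)\Phi(S_s)+cM^{-\kappa}.$$
For $t<j$, boundedness of $f$ gives $S_t\le cM^{-\kappa}$. Iterating, we obtain $\sup_t\mathbb ES_t\le cM^{-\kappa}$.

**Step 3: the filter.** Take the horizon $T$, and let $\nu_t=N_t^{-1}\sum_iv_t^iH_t(X_t^i)\delta_{X_t^i}$. Then $\nu_T=\sum_iW_T^i\delta_{X_T^i}$.

Each posterior kernel $Q_t(x,\cdot)$ dominates $B^{-2}$ times a probability measure that does not depend on $x$. With $\beta=1-B^{-2}$, the function $\psi_t=Q_{t,T}\varphi-\nu_{t-1}(Q_{t-1,T}\varphi)$ therefore satisfies $|\psi_t|\le2\beta^{T-t}$. By (1),
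$$\nu_t(Q_{t,T}\varphi)-\nu_{t-1}(Q_{t-1,T}\varphi)=N_t^{-1}\sum_iv_{t-1}^ig_t^i\,(H_t\psi_t)(X_t^i).$$

Given the past, the data and the groups, the sum is centred. Its variance is bounded as in (7), with an extra factor $4\beta^{2(T-t)}$. Also $N_t\ge B^{-4}V_{t-1}$. The mean absolute value of the difference is thus at most
$$c\beta^{T-t}\,\mathbb E\Big\{\sum_i(W_{t-1}^i)^2\Big\}^{1/2}\le c\beta^{T-t}(\mathbb ES_{t-1})^{1/q}\le c\beta^{T-t}M^{-\kappa/q}.$$
The initial error $\nu_0(Q_{0,T}\varphi)-\eta_T(\varphi)$ comes from $M$ independent draws with bounded weights, so it is $O(M^{-1/2})$ in mean. Summing over $t$ proves the filtering bound.

**Step 4: the likelihood.** Let $y=\max_{t\le T}\mathbb EV_t^q\in[1,\infty)$. By (8), $\mathbb ED_t\le cyM^{-\kappa}$ for $t\le T$. Moreover, $\mathbb E|N_0-1|^q\le cM^{-q/2}\le cM^{-\kappa}$. Then (10) gives
$$\mathbb E|V_t-1|^q\le c_4\,yTM^{-\kappa}\qquad(t\le T).$$
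In particular, $y\le2+2c_4yTM^{-\kappa}$. If $M^\kappa\ge4c_4T$, then $y\le4$ and the bound follows. Otherwise it follows from $\mathbb E|V_T-1|\le2$. ∎

### Proof of part (ii)

By Lemma D.1, Lemma D.2 applies with $\alpha=-\kappa$ for some $\kappa\in(0,1)$. If $M<M_0$, then $\max_iW_t^i\ge1/M_0$. So let $M\ge M_0$.

We have $V_T\ge v_T^{J_T}\ge(MB^2)^{-1}\prod_{u=1}^Tg_u/C_u$. Hence
$$\mathbb EV_T^{1-\kappa}=\hat{\mathbb E}V_T^{-\kappa}\le cM^\kappa2^{-T/n}.$$
Jensen's inequality gives $\limsup_TT^{-1}\mathbb E\log V_T\le-(\log2)/n$.

On the other hand, $N_u/N_{u-1}\ge B^{-6}$, and $\log x\ge(x-1)-c(x-1)^2$ for $x\ge B^{-6}$. By (7),
$$\mathbb E\log V_T\ge-c-c\sum_{t<T}\mathbb E\sum_i(W_t^i)^2\ge-c-c\sum_{t<T}\mathbb E\max_iW_t^i .$$
Neither $n$ nor $c$ depends on $M$. Comparing the two bounds proves the claim. ∎

## E. Proofs of Theorem 3.4 and Proposition 3.5 (Signed weights)

*Proof of Theorem 3.4.* Put $u_t^i=Mv_t^i$, $\alpha_t=M^{-1}\sum_i\mathbb E|u_t^i|^2$ and $\alpha_*=\max_{t\le T}\alpha_t$. Condition 2 makes $\alpha_*$ finite. Let $q=m^3/(2M)\le1/2$.

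Let $i_1,\dots,i_m$ be independent uniform labels, independent of the system. Define a complex measure by
$$\Gamma_t(F)=\mathbb E\big[u_t^{i_1}\,\overline{u_t^{i_2}}\,F(X_t^{i_1},\dots,X_t^{i_m})\big],\qquad\|\Gamma_t\|=\sup_{|F|\le1}|\Gamma_t(F)|.$$

**Step 1: evolution of $\Gamma_t$.** Let $A$ be the event that two of the $m$ labels fall in the same group at step $t$. This includes the case of equal labels. Given the system and either $i_1$ or $i_2$, its probability is at most $q$. Therefore
$$\mathbb E\big[|u_{t-1}^{i_1}u_{t-1}^{i_2}|;A\big]\le q\alpha_{t-1}.\tag{11}$$

By (1), we may replace $u_t^i$ by $u_{t-1}^ig_t^i$ in the definition of $\Gamma_t$. Outside $A$, the $m$ chains move independently, and the step acts through the kernel $R_t=Q_t\otimes\overline{Q_t}\otimes K_t^{\otimes(m-2)}$. On $A$, both the true step and $R_t$ have norm at most $b$. Hence
$$\|\Gamma_t-\Gamma_{t-1}R_t\|\le2bq\alpha_{t-1}.$$
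By condition 1, each product $R_{s+1}\cdots R_t$ has norm at most $a^2$. Since $\|\Gamma_0\|\le b$,
$$\|\Gamma_t\|\le a^2b(1+2qT\alpha_*).\tag{12}$$

**Step 2: second moments.** Step 3 of the algorithm gives
$$\sum_i|u_t^i|^2=\sum_{i,j\text{ in the same cluster}}u_{t-1}^i\,\overline{u_{t-1}^j}\ g_t^i\,\overline{g_t^j}\,/\,C_t^i .$$
By condition 3, the terms with $i=j$ contribute at most $\vartheta\alpha_{t-1}$ to $\alpha_t$.

Each of the $M/m$ groups has $m(m-1)$ other ordered pairs of places. The mean contribution of one pair has the form
$$\mathbb E\big[u_{t-1}^{i_1}\overline{u_{t-1}^{i_2}}\,F(X_{t-1}^{i_1},\dots,X_{t-1}^{i_m})\ \big|\ i_1,\dots,i_m\text{ distinct}\big].$$
Here $|F|\le\vartheta$, by condition 3 and the Cauchy–Schwarz inequality. By (11), this expectation has modulus at most $2(\|\Gamma_{t-1}\|+q\alpha_{t-1})$. With (12),
$$\alpha_t\le(\vartheta+6ma^2bqT)\,\alpha_*+2ma^2b .$$
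The hypothesis on $M$ gives $6ma^2bqT\le(1-\vartheta)/2$. Since also $\alpha_0\le b$, we obtain $\alpha_*\le4ma^2b/(1-\vartheta)$.

**Step 3: variance.** The martingale $\sum_iv_t^iQ_{t,T}\varphi(X_t^i)$ has mean $\eta_T(\varphi)$ and terminal value $\hat\gamma_T(\varphi)/Z$. Its initial variance is at most $a^2b/M$. Groups move independently, so each later increment has variance at most $ma^2b\alpha_*/M$. Summing proves the theorem. ∎

*Proof of Proposition 3.5.* Let $\epsilon=p/32$ and fix a state $x_0$. The meeting condition gives $\operatorname{osc}K_t\varphi\le(1-p)\operatorname{osc}\varphi$.

We show by backward induction that $h_t=h_t(x_0)(1+e_t)$, with $h_t(x_0)\neq0$ and $\operatorname{osc}e_t\le\epsilon$. This holds at $t=T$. If it holds at $t$, then $|e_t|\le\epsilon$, and the bound on $G_t-1$ gives
$$h_{t-1}=h_t(x_0)(1+K_te_t+r_t),\qquad|r_t|\le2\epsilon^2 .$$
Consequently $h_{t-1}$ does not vanish, and
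$$\operatorname{osc}e_{t-1}\le\frac{(1-p)\epsilon+4\epsilon^2}{1-\epsilon-2\epsilon^2}\le\epsilon .$$

The same formula gives $|h_t(x')/h_{t-1}(x)-1|\le3\epsilon$. From any starting state, therefore,
$$\|g_t-1\|_{L^2}\le\epsilon^2+3\epsilon(1+\epsilon^2)\le p/8 .$$
This proves condition 2 for $t\ge1$. For $t=0$, it follows from $|Z|\ge(1-\epsilon)|h_0(x_0)|\,\mathbb EG_0$.

Condition 3 follows from
$$\big\|g_t^i/\sqrt{C_t^i}\big\|_{L^2}\le\sqrt{1-p/2}+p/8\le1-p/8 .$$

Finally, $Q_t1=K_t1$ implies $|Q_t\varphi-K_t\varphi|\le(p/8)\operatorname{osc}\varphi$. Thus
$$\operatorname{osc}Q_t\varphi\le(1-3p/4)\operatorname{osc}\varphi,\qquad\sup|Q_t\varphi|\le\sup|\varphi|+(p/8)\operatorname{osc}\varphi .$$
Summing the geometric series gives $|Q_{s,t}\varphi|\le4/3$ for $|\varphi|\le1$, which proves condition 1. ∎
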